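# Forecast Horizons in Multistage Production Systems with Convex Costs and Independent Demands: A Sharp Random Walk Bound

Claude

*Autonomous unpublished manuscript*

We ask how far ahead demand must be known for today's production decision to be exactly optimal in a serial or assembly system with integer quantities and time-varying convex costs. With one stage, Smith and Zhang showed that it is enough to look just past the longest profitable carrying time. With two stages, no finite forecast need suffice. We prove that independent variation in demand restores forecast horizons, and we identify the worst case. If echelon stocks are limited to $w$ units, the expected width of the range of first decisions that an $N$-period forecast leaves open at any stage is at most $\mathbb E(w-R)^+$. Here $R$ is the range of a random walk formed from the symmetrized demands. This bound does not depend on the costs, the discount factor, or the number of stages. When demands are symmetric and unimodal about integers, a single-stage system attains it. For initially empty systems without storage limits, with bounded and uniformly nondegenerate demands and costs that limit carrying times to $T$ periods, we obtain a forecast horizon of order $T^2\log T$ with high probability. An undiscounted two-stage example requires order $T^2$. The method extends to multiproduct distribution networks with bounded storage and outside purchase and disposal, provided that a common demand factor reaches every stocking point.

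(*Forecast Horizon*; *Multistage Production*; *Convex Costs*; *Symmetric Chains*)

## 1. Introduction

A production plan is usually computed over a finite horizon, although the firm expects to operate well beyond it. Only the first decision is carried out. A horizon is called a *forecast horizon* if this decision remains optimal whatever happens afterward. Since distant forecasts are expensive, one would like to know when such a horizon exists and how long it is.

For a single stage with convex costs, much is known. Early work includes the horizon results of Modigliani and Hohn (1955) and the monotonicity theorem of Veinott (1964). Morton (1978) and Kleindorfer and Kunreuther (1978) enclosed the first decision between bounds computed from finite forecasts. Smith and Zhang (1998) gave a closed-form forecast horizon, essentially the longest time for which it can pay to carry a unit. Their approach was extended to stochastic demand (Garcia and Smith 2000, Cheevaprawatdomrong and Smith 2004) and to backlogging (Ghate and Smith 2009). For energy storage, Prat et al. (2024) give a test for forecast horizons and an example in which none exists. Chand, Hsu, and Sethi (2002) survey the field.

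Results that cover several stages rest on other hypotheses. General existence theorems use discounting and uniqueness of the infinite horizon optimum (Bean and Smith 1984, Bès and Sethi 1988). Results on the decay of sensitivity use smoothness and curvature, and give approximate agreement (Rebeschini and Tatikonda 2019; Shin, Anitescu, and Zavala 2022). The carrying time argument itself breaks down. An extra unit of work in process can repeatedly allow a downstream stage to work in cheap periods. It may then pay to keep total stock one unit higher indefinitely, even though every physical unit leaves quickly.

In this paper, we show that the fluctuation of demand limits this effect in every convex assembly system with bounded stocks. The unknown future can move cumulative production by at most the storage capacity $w$, while cumulative demand over $N$ periods fluctuates on the scale $\sqrt N$. Such a comparison of boundary influence with accumulated randomness is familiar in statistical physics (Imry and Ma 1975, Aizenman and Wehr 1990). Here it leads to an exact extremal result, Theorem 1. For independent demands that are symmetric and unimodal about integers, no convex assembly system leaves a stage's first decision less determined, on average, than one particular single-stage system does.

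The proof combines monotonicity with a multiperiod form of the Sperner-type theorem of Erdős (1945). It uses the chain partition of de Bruijn, van Ebbenhorst Tengbergen, and Kruyswijk (1951), in an induction like that of Kleitman (1970). Related inequalities with a single terminal constraint appear in Leader and Radcliffe (1994) and Mitsis, Pelekis, and Vlasák (2019). The comparison of a confined random walk with its symmetrization goes back to rearrangement inequalities such as that of Brascamp, Lieb, and Luttinger (1974). We are not aware of an earlier statement of the multiperiod chain inequality, or of its use for forecast horizons.

Section 2 states the model, and §3 proves the extremal bound. In §4 we derive a closed-form horizon, a stopping rule, and the quadratic law for systems without storage limits. Section 5 treats networks.

## 2. Problem Formulation

Consider a system with stages $i=1,\dots,m$. Stage 1 serves the market, which we call stage $s(1)=0$. Every other stage $i$ supplies one successor $s(i)\in\{1,\dots,i-1\}$. A unit made at a stage consumes one unit from each of its suppliers.

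Constants and functions:

- $D_n$ = demand in period $n$ (a nonnegative integer)
- $\alpha$ = the discount factor, $0<\alpha\le1$
- $I_{i0}$ = initial inventory of the output of stage $i$
- $c_{in}(x)$ = the cost of making $x$ units at stage $i$ in period $n$
- $h_{in}(x)$ = the cost of holding $x$ units of the output of stage $i$ at the end of period $n$

Decision variables:

- $P_{in}$ = production at stage $i$ in period $n$, with $P_{0n}=D_n$
- $I_{in}$ = inventory of the output of stage $i$ at the end of period $n$

The problem is

$$(Q)\quad\text{Minimize: }\sum_{n\ge1}\alpha^{n-1}\sum_{i=1}^m\,[c_{in}(P_{in})+h_{in}(I_{in})]\tag{1}$$

$$\text{Subject to: } I_{in}=I_{i,n-1}+P_{in}-P_{s(i),n},\qquad P_{in},I_{in}\ge0\text{ and integer}.\tag{2}$$

The *echelon stock* of stage $i$ is $e_{in}=I_{in}+e_{s(i),n}$, where $e_{0n}=0$. We make three assumptions.

A0. *The functions $c_{in}$ and $h_{in}$ are convex, with values in $[0,\infty]$.*

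A1. *Schedules must satisfy $e_{in}\le w$ for all $i$ and $n$, where $w$ is a positive integer.*

A2. *The demands are independent random variables, not necessarily identically distributed. Costs and initial inventories are fixed.*

Infinite costs express capacities, and a feasible schedule must have finite cost in each period. Assumption A1 is removed in §4.2. A planner who forecasts $N$ periods sees $D_1,\dots,D_N$ exactly, so A2 describes which deterministic problem the planner is likely to face.

Given the data of periods $1,\dots,N$, we call $N$ a *forecast horizon* if one first-period production vector begins an optimal schedule for every continuation. A continuation is a choice of problem length $M$, with $N\le M\le\infty$, and of later costs and demands, for which an optimal schedule of finite cost exists. The later demands need not follow any distribution.

## 3. Existence of Forecast Horizons

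The future affects the first $N$ periods only through their ending inventories. We first compare optimal schedules with different ending inventories and demands. We then turn this comparison into a probability bound.

### 3.1. The N-Horizon Problem

Describe a schedule by its cumulative productions

$$X_{in}=\sum_{t\le n}P_{it},\qquad 0\le i\le m,\quad 0\le n\le N.$$

Row 0 of this array is cumulative demand, and column 0 is zero. Also,

$$I_{in}=I_{i0}+X_{in}-X_{s(i),n},\qquad e_{in}=e_{i0}+X_{in}-X_{0n}.\tag{3}$$

Fixing the ending inventories is therefore the same as fixing column $N$.

Let $\Phi(X)$ be the cost of the first $N$ periods, taken to be infinite if a constraint is violated. By (3), $\Phi$ is a sum of convex functions, each of the difference of two entries. This formula defines $\Phi$ on all integer arrays, and demand enters only through row 0. Writing $\wedge$ and $\vee$ for the entrywise minimum and maximum, we have

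$$\Phi(X\wedge Y)+\Phi(X\vee Y)\le\Phi(X)+\Phi(Y),\qquad \Phi(X+b)=\Phi(X)\tag{4}$$

for every integer constant $b$. Indeed, in each term, the two differences on the left of the inequality lie between the two on the right and have the same sum. The following lemma is a standard kind of consequence of (4) (Topkis 1978, Murota 2003).

Call a feasible $N$-period schedule *efficient* if it is the entrywise least of the minimum cost schedules having its ending inventories.

LEMMA 1. *Assume A0 and A1.*

*(a) Every attainable ending inventory vector has exactly one efficient schedule. Every initial segment of an efficient schedule is efficient.*

*(b) Let $X$ and $X'$ be efficient for demand vectors $D\le D'$. If $b\ge0$ is an integer and $X_{iN}\le X'_{iN}+b$ for all $i$, then $X\le X'+b$. In particular,*

$$X_{in}-X'_{in}\le\Big(w-\sum_{t\le N}(D'_t-D_t)\Big)^+\quad\text{for all } i,n.\tag{5}$$

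PROOF. (a) There are finitely many schedules with given ending inventories. By (4), the minimizers are closed under $\wedge$, so there is a least one. If an initial segment were not efficient, substituting the efficient segment with the same ending inventories would give a cheaper schedule, or an equally cheap and smaller one.

(b) Put $Y=X\wedge(X'+b)$ and $Y'=(X-b)\vee X'$. In row 0 and in columns 0 and $N$, the array $Y$ agrees with $X$, and $Y'$ agrees with $X'$. Thus $\Phi(Y')\ge\Phi(X')$, and (4) gives $\Phi(Y)\le\Phi(X)$. Since $X$ is the least minimizer, $X\le Y\le X'+b$.

Finally, (3) gives $X_{iN}-X'_{iN}=e_{iN}-e'_{iN}-\sum_{t\le N}(D'_t-D_t)$. We may therefore take $b$ to be the right side of (5). □

Define the *gap* $G_{in}(N)$ as the largest minus the smallest value of $X_{in}$ over all efficient $N$-period schedules. It is zero if there are none. By Lemma 1(a), it is nonincreasing in $N$.

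If $G_{i1}(N)=0$ for every $i$, then $N$ is a forecast horizon. To see this, take an optimal schedule for any continuation and replace its first $N$ periods by the efficient schedule with the same ending inventories. The result is still optimal, and it begins with the common first decision.

### 3.2. A Chain Inequality for Random Demands

For a positive integer $u$, let

$$C_u=\Big\{-\frac{u-1}2,\ -\frac{u-1}2+1,\ \dots,\ \frac{u-1}2\Big\}.$$

Let $D$ be an integer random variable with point probabilities $p_1\ge p_2\ge\cdots$. Let $A_u$ consist of the first $u$ values in this ordering, and put $\lambda_u=u(p_u-p_{u+1})$. The law of $D$ is the mixture, with weights $\lambda_u$, of the uniform laws on the sets $A_u$.

The *symmetrization* $Z$ of $D$ is the same mixture of the uniform laws on the sets $C_u$. If $D$ is symmetric and unimodal about $\mu$, then $Z$ has the law of $D-\mu$.

Let $Z_1,Z_2,\dots$ be independent symmetrizations of $D_1,D_2,\dots$. Let $R(n,N)$ be the maximum minus the minimum of the walk

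$$0,\quad Z_{n+1},\quad Z_{n+1}+Z_{n+2},\quad\dots,\quad Z_{n+1}+\dots+Z_N,$$

and define

$$\rho_w(n,N)=\mathbb E\,\big(w-R(n,N)\big)^+.\tag{6}$$

A *chain* is a set of integer vectors that is totally ordered by the componentwise order. The next two lemmas hold for any independent integer random variables $D_t$.

LEMMA 2. *For $t=n,\dots,N$, let $U_t\subseteq\mathbb Z^{1+t-n}$ contain no chain of more than $w$ elements. Then*

$$\sum_{z\in\mathbb Z}\Pr\{(z,D_{n+1},\dots,D_t)\in U_t\text{ for all } n\le t\le N\}\le\rho_w(n,N).$$

PROOF. For $a\in\mathbb Z^{1+t-n}$ and real $x$, put

$$F_t(a)=\Pr\{(a,D_{t+1},\dots,D_k)\in U_k\text{ for all }t\le k\le N\},$$

$$g_t(x)=\Pr\{|x+Z_{t+1}+\dots+Z_k|\le w/2\text{ for all }t\le k\le N\}.$$

We show by backward induction on $t$ that every chain $H$ of $r$ elements satisfies

$$\sum_{a\in H}F_t(a)\le\int_{-r/2}^{r/2}g_t(x)\,dx.\tag{7}$$

Discarding the elements outside $U_t$ leaves the left side unchanged and does not increase the right side. We may thus assume $H\subseteq U_t$ and $1\le r\le w$. For $t=N$, both sides then equal $r$.

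Let $t<N$. Partition the grid $\{0,\dots,r-1\}\times\{0,\dots,u-1\}$ by assigning the point $(k,l)$ to the class $j=\min(l,r-1-k)$. For $0\le j<\min(r,u)$, class $j$ is a chain of

$$\ell_j=r+u-1-2j$$

points. On it, $k+l$ takes each value from $j$ to $r+u-2-j$ exactly once.

We use this partition twice. First, it divides $H\times A_u$ into chains of sizes $\ell_j$. Second, it divides $C_r\times C_u$ into classes that addition maps bijectively onto the sets $C_{\ell_j}$. The unit intervals centered at the points of $C_\ell$ tile $[-\ell/2,\ell/2]$. The induction hypothesis, followed by the second observation, therefore gives

$$\sum_{a\in H}\sum_{y\in A_u}F_{t+1}(a,y)\ \le\ \sum_j\int_{-\ell_j/2}^{\ell_j/2}g_{t+1}(x)\,dx\ =\ \sum_{z\in C_u}\int_{-r/2}^{r/2}g_{t+1}(x+z)\,dx.$$

Take $A_u$ and $\lambda_u$ to be those of $D_{t+1}$, multiply by $\lambda_u/u$, and sum over $u$. The left side becomes $\sum_{a\in H}F_t(a)$, because $H\subseteq U_t$. The integrand on the right becomes $\mathbb E\,g_{t+1}(x+Z_{t+1})$, which equals $g_t(x)$ for $|x|\le w/2$. This proves (7).

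Now take $t=n$ and $H=U_n$, which is a chain because it is a subset of $\mathbb Z$. The starting points $x$ that keep a walk of range $R$ inside $[-w/2,w/2]$ form a set of length $(w-R)^+$. Hence $\int g_n=\rho_w(n,N)$, and the lemma follows. □

The *width* of a finite set of integers is its maximum minus its minimum. The empty set has width zero.

LEMMA 3. *For $n\le t\le N$ and $a\in\mathbb Z^{t-n}$, let $V_t(a)$ be a finite set of integers. Suppose that*

*(i) $V_{t+1}(a,y)\subseteq V_t(a)$ for all $a$ and $y$;*

*(ii) $v-v'\le\big(w-\sum_k(a'_k-a_k)\big)^+$ whenever $a\le a'$, $v\in V_t(a)$, and $v'\in V_t(a')$.*

*Then the expected width of $V_N(D_{n+1},\dots,D_N)$ is at most $\rho_w(n,N)$.*

PROOF. Let $U_t$ consist of the integer vectors $(-c,a)$ for which $V_t(a)$ is nonempty and

$$\min V_t(a)<c\le\max V_t(a).$$

The width of $V_N(a)$ is the number of $c$ with $(-c,a)\in U_N$. By (i), all initial segments of such a vector belong to the corresponding sets $U_t$. The expected width is therefore the sum in Lemma 2.

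Suppose $(-c,a)\le(-c',a')$ both belong to $U_t$, and put $\Delta=\sum_k(a'_k-a_k)$. By (ii),

$$1\le c-c'+1\le\max V_t(a)-\min V_t(a')\le(w-\Delta)^+.$$

The coordinate sums of the two vectors thus differ by $c-c'+\Delta\le w-1$. Distinct elements of a chain have distinct coordinate sums, so no chain in $U_t$ has more than $w$ elements. Lemma 2 applies. □

### 3.3. The Worst Case over All Convex Systems

We come to the main result.

THEOREM 1. *Under A0–A2, for every stage $i$ and all $1\le n\le N$,*

$$\mathbb E\,G_{in}(N)\le\rho_w(n,N).\tag{8}$$

*Consequently,*

$$\Pr\{N\text{ is not a forecast horizon}\}\le m\,\rho_w(1,N).\tag{9}$$

*If $D_2,D_3,\dots$ are symmetric and unimodal about integers, there is a single-stage system for which (8) is an equality for $n=1$ and every $N$. In that system, the probability in (9) is at least $\rho_w(1,N)/w$.*

PROOF. Condition on $D_1,\dots,D_n$. Let $V_t(a)$ be the set of values of $X_{in}$ over efficient $t$-period schedules when $(D_{n+1},\dots,D_t)=a$. Let it be empty if $a$ has a negative entry. Lemma 1(a) and (5) give conditions (i) and (ii) of Lemma 3, which proves (8). A nonzero gap is at least one, so summing over the stages gives (9).

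For equality, let $\mu_t$ be the center of $D_t$. Take one stage with no initial inventory and no holding cost. Production is free in period 1 and costs $|x-\mu_t|$ in each period $t\ge2$. Put

$$W_t=\sum_{k=2}^t(D_k-\mu_k).$$

The range $R$ of $W_1,\dots,W_N$ has the law of $R(1,N)$.

Let $y$ be an integer with $0\le y-W_t\le w$ for all $t\le N$. Producing $D_1+y$ in period 1 and $\mu_t$ thereafter is feasible and costs nothing. It is the only schedule of zero cost with ending inventory $y-W_N$, so it is efficient. When $R\le w$, these values of $y$ form a set of width $w-R$. Hence $G_{11}(N)\ge(w-R)^+$, and (8) is an equality.

A continuation can force any of these ending inventories: let period $N+1$ demand exactly that amount and permit neither production nor storage. Thus $N$ is not a forecast horizon when $R<w$. This event has probability at least $\rho_w(1,N)/w$. □

Convexity cannot simply be dropped. In the single-stage system above, let production after period 1 instead cost 1 for an odd quantity and 0 for an even one. Ending inventories 0 and 1 are both attainable at zero cost, but they require first decisions of opposite parity. No demand sequence then has a forecast horizon.

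Independence, on the other hand, can be relaxed. Suppose $D_t=f_t(\xi_1,\dots,\xi_t)$, where the $\xi_t$ are independent integer variables. Suppose also that $f_t$ takes nonnegative integer values, is nondecreasing, and is strictly increasing in $\xi_t$. Raising the $\xi_t$ by a total of $\Delta$ then raises the demands by a total of at least $\Delta$. Hence (8) and (9) hold with $Z_t$ the symmetrization of $\xi_t$.

## 4. Computing Forecast Horizons

### 4.1. A Closed-Form Horizon and a Stopping Rule

Put

$$\kappa_t=\mathbb E\Big[\Big(\frac{2|Z_t|}{w+2|Z_t|}\Big)^2\Big].$$

LEMMA 4. $\displaystyle\rho_w(n,N)\le w\prod_{t=n+1}^N(1-\kappa_t)$.

PROOF. Work in $L^2[-w/2,w/2]$, extending functions by zero, and let $K_tf(x)=\mathbb E f(x+Z_t)$. Then

$$\rho_w(n,N)=\langle 1,K_{n+1}\cdots K_N1\rangle\le w\prod_{t=n+1}^N\|K_t\|.$$

By symmetry, $K_t$ is the average over $z=|Z_t|$ of the operators $f\mapsto[f(\cdot+z)+f(\cdot-z)]/2$. For $z=0$, this operator has norm one.

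For $z>0$, almost every coset $x+z\mathbb Z$ meets the interval in at most $k=\lceil w/z\rceil$ points. On these points the operator is half the adjacency matrix of a path. Since $\cos y\le1-4y^2/\pi^2$ on $[0,\pi/2]$, its norm is at most

$$\cos\frac{\pi}{k+1}\le1-\frac4{(k+1)^2}\le1-\Big(\frac{2z}{w+2z}\Big)^2.$$

Averaging gives $\|K_t\|\le1-\kappa_t$. □

Combining Lemma 4 with (9) gives the following.

COROLLARY 1. *Assume A0–A2, and let $\kappa_t\ge\kappa>0$ for all $t$. For $0<\epsilon<1$,*

$$N^*=1+\Big\lceil\frac1\kappa\ln\frac{mw}{\epsilon}\Big\rceil\tag{10}$$

*is a forecast horizon with probability at least $1-\epsilon$.*

If demands lie in $\{0,\dots,d\}$, then $2|Z_t|\le d$, and so

$$\kappa_t\ge\frac{4\operatorname{Var}Z_t}{(w+d)^2}.\tag{11}$$

For symmetric unimodal demand, $\operatorname{Var}Z_t=\operatorname{Var}D_t$. In general, let $q_t$ be the largest point probability of $D_t$. Since $\sum_u\lambda_u/u=q_t$, Jensen's inequality gives

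$$\operatorname{Var}Z_t=\sum_u\lambda_u\frac{u^2-1}{12}\ge\frac{q_t^{-2}-1}{12}.$$

Table 1 illustrates the weak dependence of (10) on the number of stages. Its entries are valid for all convex costs and all discount factors.

**Table 1. The horizon (10) for demands uniform on $\{0,\dots,20\}$ and $\epsilon=0.01$**

| $w$ | $m=1$ | $m=10$ | $m=1000$ |
|---|---|---|---|
| 20 | 65 | 84 | 122 |
| 40 | 174 | 222 | 318 |
| 80 | 560 | 703 | 989 |

For a given forecast, the gaps can be found by solving two problems. The feasible $N$-period schedules are finite in number and, by (4), closed under $\wedge$ and $\vee$. There are therefore a least and a greatest attainable column $N$. By Lemma 1(b) with $b=0$, their efficient schedules enclose all the others. To fix the decisions of periods $1,\dots,n$, increase $N$ until these two schedules agree through period $n$.

Two-sided tests of this kind are classical (Morton 1978, Garcia and Smith 2000). The next result guarantees termination in the multistage setting.

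COROLLARY 2. *Assume A0–A2 and $\sum_t(1-q_t)=\infty$, and suppose that (Q) is almost surely feasible. With probability one, the stopping rule terminates for every $n$. It generates a schedule $X^*$ that minimizes (1) and whose initial segments are all efficient.*

PROOF. We have $\Pr\{Z_t=0\}\le\sum_u\lambda_u/u=q_t$, and $2|Z_t|\ge1$ otherwise. Thus $\kappa_t\ge(1-q_t)/(w+1)^2$, and $\rho_w(n,N)\to0$ by Lemma 4. By (8), each of the nonincreasing integer sequences $G_{in}(N)$ almost surely reaches zero. The limiting values define $X^*$. Its initial segments are efficient by Lemma 1(a).

Let $X$ be any feasible schedule and fix $n$. For large $N$, the efficient schedule with the same period-$N$ inventories as $X$ agrees with $X^*$ through period $n$. Costs are nonnegative, so the cost of $X^*$ through period $n$ is at most the total cost of $X$. Now let $n\to\infty$. □

When all total costs are infinite, as is usual for $\alpha=1$, efficiency still shows that no change confined to finitely many periods improves $X^*$. The divergence condition excludes only demands that, by the Borel–Cantelli lemma, almost surely coincide with a fixed sequence from some period on.

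### 4.2. Systems without Storage Limits

We now replace A1 by cost assumptions like those of Smith and Zhang (1998). In this subsection, continuations must also satisfy the following condition.

A3. *Initial inventories are zero, demands lie in $\{0,\dots,d\}$, and costs are finite. For all $i$, $n$, and $x$,*

$$0\le\delta_i\le c_{in}(x+1)-c_{in}(x)\le\gamma_i,\qquad h_{in}(x+1)-h_{in}(x)\ge\sigma>0.$$

Let $T$ be a positive integer with $T\ge\sum_i(\gamma_i-\delta_i)/\sigma$. For one stage, the horizon of Smith and Zhang is at most $T+1$. A second stage can square this length. Under independent demands, further stages cost at most a logarithmic factor beyond the square.

THEOREM 2. *(a) Assume A0, A2, and A3, with $\operatorname{Var}Z_t\ge\nu>0$ for all $t$. For $0<\epsilon<1$,*

$$N^*=1+\Big\lceil\frac{(T+1)^2d^2}{4\nu}\,\ln\frac{mTd}{\epsilon}\Big\rceil\tag{12}$$

*is a forecast horizon with probability at least $1-\epsilon$.*

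*(b) For every odd $T\ge5$ there is a two-stage system satisfying A0 and A3, with $\alpha=1$ and $d=3$, that has the following properties. If demands are independent and uniform on $\{1,2,3\}$, each $N\le3(T-3)^2/64$ fails to be a forecast horizon with probability at least $1/2$. If all demands equal 2, no $N$ is a forecast horizon.*

PROOF. (a) Consider an optimal schedule of finite cost for any continuation. Fix a positive integer $k$. Let $\tau_i$ be the first period in which $X_{in}\ge k$, or infinity if there is none. Then $\tau_i\le\tau_{s(i)}$, and $I_{in}\ge1$ for $\tau_i\le n<\tau_{s(i)}$.

Suppose $\tau_0=\infty$ while some $\tau_i$ is finite. Canceling the $k$th unit at every stage that makes it is feasible and strictly lowers the cost. So this case does not occur.

Suppose next that $\tau_0$ is finite and $\tau_0-\tau_i>T$ for some $i$. At every stage $j$, postpone one unit of production from period $\tau_j$ to period $\tau_0$. This lowers $I_{jn}$ by one exactly for $\tau_j\le n<\tau_{s(j)}$, so it is feasible. Production cost rises by at most

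$$\alpha^{\tau_0-1}\sum_j(\gamma_j-\delta_j)\le\alpha^{\tau_0-1}\sigma T.$$

Holding cost on the path from stage $i$ to the market falls by at least $\alpha^{\tau_0-1}\sigma(T+1)$, and no holding cost rises. This contradicts optimality.

Every unit is therefore demanded within $T$ periods of its production at any stage, and so $e_{in}\le Td$. Imposing A1 with $w=Td$ thus leaves the optimal schedules unchanged. Now apply (10) and (11).

(b) Write $T=2L+1$. Call period $n$ *cheap* if $n\equiv1\pmod L$. Let $\pi_n\in\{1,\dots,L\}$ be congruent to $n-1$ modulo $L$, so that

$$\pi_{n+1}-\pi_n=1-L\cdot\mathbf 1\{n\text{ is cheap}\}.\tag{13}$$

The holding cost is 1 per unit at both stages. Production at stage 1 is free in cheap periods and costs $L$ per unit otherwise. At stage 2, let

$$c_{21}(x)=\pi_1x,\qquad c_{2n}(x)=\pi_nx+|x-2|\quad(n\ge2).$$

Then A3 holds with $\sigma=1$, $\delta_1=\delta_2=0$, $\gamma_1=L$, and $\gamma_2=L+1$.

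Consider $M$ periods with demands in $\{1,2,3\}$, and let $y_n=I_{1n}+I_{2n}$. Since $P_{1n}\le y_n+D_n$, the production cost at stage 1 is at least

$$L\sum_{n\le M}D_n-L\sum_{n\le M,\ n\text{ cheap}}(y_n+D_n).$$

Substitute $P_{2n}=y_n-y_{n-1}+D_n$ in $\sum_n\pi_nP_{2n}$ and sum by parts using (13). After adding the holding cost $\sum_ny_n$, we find that the total cost is at least

$$K+\pi_{M+1}y_M+\sum_{n=2}^M|P_{2n}-2|,\tag{14}$$

where $K$ depends only on the demands.

This bound is attained if $y_M=0$ and $0\le y_n\le L-1$ for all $n$. Let stage 1 process all available stock in cheap periods, and otherwise only what current demand requires. Demands are at least one, so finished stock runs out before the next cheap period. Hence $P_{1n}=y_n+D_n$ in every cheap period, and total production equals total demand.

Now put $W_n=\sum_{t=2}^n(D_t-2)$, and suppose that $W_1,\dots,W_N$ has range at most $L-2$. At least two integers $y$ then satisfy $0\le y-W_n\le L-1$ for all $n\le N$. For either one, continue the problem with $y-W_N$ periods of demand 3 and end it there.

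The schedule with $y_1=y$ and $P_{2n}=2$ for $n\ge2$ costs $K$. By (14), every optimal schedule has $y_M=0$ and $P_{2n}=2$ for $n\ge2$, and hence has $P_{21}=D_1+y$. The two continuations force different first decisions, so $N$ is not a forecast horizon.

If all demands equal 2, the range is zero for every $N$. For uniform demands, Kolmogorov's inequality gives

$$\Pr\{\text{range}\ge L-1\}\le\Pr\Big\{\max_{n\le N}|W_n|\ge\frac{L-1}2\Big\}\le\frac{8N}{3(L-1)^2}.$$

This is at most $1/2$ when $N\le3(L-1)^2/16=3(T-3)^2/64$. □

## 5. Forecast Horizons for Multiproduct and Distribution Networks

When products compete for capacity, or markets compete for stock, individual decisions need not be monotone in demand. We show that total inventory still satisfies the hypotheses of Lemma 3, and that this is enough to fix the entire first decision.

Each period $n$ now has a finite set of nodes, which includes *stocking points* $(i,n)$ for $i=1,\dots,m$. An outside node $o$, common to all periods, has no balance constraint. Finitely many production and shipping arcs join the nodes of a period to one another and to $o$. A storage arc of integer capacity $w_i$ leads from $(i,n)$ to $(i,n+1)$. We put $w=\sum_iw_i\ge1$.

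Flows are nonnegative integers. At every node other than $o$, inflow minus outflow equals demand. We assume the following.

B0. *Each arc has a fixed convex nondecreasing present-value cost, with values in $[0,\infty]$.*

B1. *In every period, any demands and any beginning and ending stocks within capacity can be reconciled at finite cost.*

B2. *The demand at a node $v$ of period $n$ is $f_v(D_n)$, where the $D_n$ are independent integer variables. Each $f_v$ is integer valued and nondecreasing, and is strictly increasing if $v$ is a stocking point.*

Assumption B1 holds if storage costs are finite within capacity and every node allows outside purchase and disposal, at any finite prices. In B2, $D_n$ is a market factor. Local demand terms independent of these factors can be included by conditioning on them.

Consider a window of consecutive periods with prescribed initial and ending stocks. Regard the outer ends of the boundary storage arcs as *initial* and *ending nodes*. Each of these meets just one arc.

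List all arcs in a fixed order. Take as the objective the pair (cost, flow vector), compared lexicographically, and call its unique minimizer *efficient*. The minimizer exists because removing flow around a directed cycle improves the objective, and only finitely many feasible flows have no such cycle. The restriction of an efficient flow to a smaller window is efficient. Let $J_k(x)$ be the total stock of a flow $x$ at the end of period $k$.

LEMMA 5. *Let $x$ and $x'$ be efficient on the same window ending in period $N$, possibly for different demands and boundary stocks.*

*(a) Orient each arc on which they differ in the direction of $x-x'$. The resulting graph has no directed cycle.*

*(b) Suppose the initial stocks agree, $D_t=D'_t$ for $t\le k$, and $D_t\le D'_t$ for $k<t\le N$. With $\Delta=\sum_t(D'_t-D_t)$,*

$$J_k(x)-J_k(x')\le(w-\Delta)^+.$$

PROOF. (a) Let $C$ be the unit flow around such a cycle. Then $x-C$ and $x'+C$ satisfy the same constraints as $x$ and $x'$, respectively. By convexity, the sum of their objectives is no larger than that of $x$ and $x'$. This contradicts uniqueness.

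(b) Suppose $g=J_k(x)-J_k(x')>0$. Decompose $x-x'$ into directed unit paths, and cut them at $o$. At a node $v$ of period $t$, exactly $f_v(D'_t)-f_v(D_t)$ paths start. All other paths start at $o$ or at an ending node. Every path finishes at $o$ or at an ending node.

A path makes at most one net forward crossing of the storage arcs of period $k$. It can make one only if its first node other than $o$ lies in a period no later than $k$. Hence at least $g$ paths leave $o$ for such a node. By (a), they all finish at ending nodes.

One of these paths passes through a stocking point $v_t$ in each period $t=k+1,\dots,N$. At least $D'_t-D_t$ further paths start at $v_t$. Since $v_t$ is reachable from $o$, part (a) shows that these also finish at ending nodes. At least $g+\Delta$ paths thus use the last storage arcs in the forward direction, and so $g+\Delta\le J_N(x)\le w$. □

THEOREM 3. *Assume B0–B2, and fix initial stocks within capacity. The set of values of $J_1$ over efficient $N$-period flows has expected width at most $\rho_w(1,N)$. Moreover, for $1<k<N$, the probability that $N$ is not a forecast horizon for the entire vector of first-period flows is at most*

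$$\rho_w(1,k)+\rho_w(k,N).\tag{15}$$

PROOF. The first statement follows from Lemmas 3 and 5(b).

For the second, let $J(a,b)$ be the value of $J_k$ for the efficient flow on periods $2,\dots,N$ with initial stock vector $a$ and ending stock vector $b$. Write $\bar w=(w_1,\dots,w_m)$.

By Lemma 5(a), raising one coordinate of $a$ or $b$ by one unit changes the efficient flow along a single path. This path runs from an initial node to $o$, or from $o$ to an ending node. It therefore changes $J_k$ by 0 or 1. Thus $J$ is nondecreasing, and all its values lie between $J(0,0)$ and $J(\bar w,\bar w)$.

Conditioning on $D_2,\dots,D_k$ and using Lemmas 3 and 5(b), we obtain

$$\mathbb E[J(\bar w,\bar w)-J(\bar w,0)]\le\rho_w(k,N).$$

Now reverse time, reverse every arc, and negate the demands. This gives a network of the same kind, with market factors $-D_t$. These have the same symmetrizations as the $D_t$, and reversing the order of the steps does not change the range of a walk. The same two lemmas give

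$$\mathbb E[J(\bar w,0)-J(0,0)]\le\rho_w(1,k).$$

The probability that $J$ is not constant is therefore at most (15).

If all efficient flows on periods $1,\dots,N$ with the given initial stocks agree in period 1, then $N$ is a forecast horizon, as in §3.1. It remains to show that otherwise $J$ is not constant.

By B1, every ending stock vector within capacity is attainable. Hence some two efficient flows $x$ and $\tilde x$ disagree in period 1, while the ending stocks of $\tilde x$ exceed those of $x$ by a single unit in one coordinate. By Lemma 5(a), $\tilde x-x$ is a simple path from $o$ to an ending node, and it visits a node of period 1. Split it at the last such node into a first part $\Pi_0$ and a second part $\Pi$. Then $J_k(x+\Pi)=J_k(x)+1$. Since $x$ is efficient on periods $2,\dots,N$, it suffices to show that $x+\Pi$ is efficient there too.

Give each unit increase or decrease of an arc flow from $x$ a length equal to the resulting change in the lexicographic objective. No closed walk has negative length, because $x$ is efficient and the costs are convex.

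On periods $2,\dots,N$, consider the efficient flow with the boundary stocks of $x+\Pi$. By Lemma 5(a), it has the form $x+\Pi'$, where $\Pi'$ is a simple path with the same ends as $\Pi$. If $\Pi'\ne\Pi$, then $\Pi'$ is strictly shorter. Deleting closed subwalks from the walk $\Pi_0\Pi'$ then gives a simple path with the same ends as $\Pi_0\Pi$ and strictly smaller length. Adding this path to $x$ improves on $\tilde x$, a contradiction. Hence $\Pi'=\Pi$. □

If $\kappa_t\ge\kappa>0$, take $k=\lceil N/2\rceil$. Lemma 4 then bounds (15) by $2w\exp(-\kappa\lfloor(N-1)/2\rfloor)$. The network enters this bound only through its total storage capacity.

We do not claim that (15) is sharp. Its proof also uses the requirement that the market factor reach every stocking point. The exact worst case for networks whose local demands are mutually independent is left open.
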